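# Polynomiality of sparsest cuts with unbounded number of sources: a dichotomy for rooted-minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a class of graphs with marked sources that is closed under rooted minors. We show that the sparsest cut problem on the class is solvable in polynomial time if the class excludes some rooted $K_{2,t}$ and some rooted twisted ladder, and is NP-hard otherwise. This extends the theorem of Hong and Choi for a fixed number of sources.

*Keywords:* Sparsest cut problem; Rooted minors; Bonds; Polynomiality

## 1. Introduction

We study how the complexity of the following problem depends on the location of its sources.

**Problem 1.1** (*Sparsest cut problem*). We are given a connected graph $G=(V,E)$ with nonnegative integral capacities, a set $S\subseteq V$ of $k$ *sources*, and nonnegative integral demands, not all zero, on pairs of distinct vertices. Every demand pair has an end in $S$. For $U\subseteq V$, write $c(U)$ and $\mathrm{dem}(U)$ for the capacity and the demand between $U$ and $V\setminus U$. Minimize the *sparsity* $c(U)/\mathrm{dem}(U)$ subject to $\mathrm{dem}(U)>0$.

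The problem is NP-hard in general [8]. Hong and Choi [6] proved it polynomial for fixed $k$, by solving a parametric min-cut problem for each of the $2^k$ subsets of $S$. A bound on $k$ is one of many restrictions on $(G,S)$ that survive deletion and contraction. In this paper, we determine the complexity under every such restriction.

A nonempty vertex set is *connected* if it induces a connected subgraph. A pair $(H,R)$ is a *rooted minor* of $(G,S)$ if the vertices of $H$ can be represented by disjoint connected sets of $G$, the *branch sets*, so that adjacent vertices have adjacent branch sets and the branch set of each vertex of $R$ meets $S$. We then say that $(G,S)$ *contains* $(H,R)$. Two families matter here.

- In $K_{2,t}$, the sources are the $t$ vertices of one side. The other two vertices are the *poles*.
- The *twisted ladder* $L_t$ has layers $\{a_i,b_i\}$, $1\le i\le t$, and all four edges between consecutive layers. Its sources are $a_1,\dots,a_t$.

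**Theorem 1.2.** *Let $\mathcal K$ be a class of pairs $(G,S)$ closed under rooted minors. If there is a $t$ such that neither $K_{2,t}$ nor $L_t$ belongs to $\mathcal K$, then Problem 1.1 on $\mathcal K$ is solvable in polynomial time. Otherwise it is NP-hard on $\mathcal K$.*

The case of at most $k$ sources follows with $t=k+1$. The algorithm replaces $k$ by a smaller parameter. A *bond* is an ordered partition $(C,D)$ of $V$ in which each side is connected or empty. Its *trace* on $X\subseteq V$ is $C\cap X$, and $X$ is *shattered* if all its subsets are traces. The *bond dimension* $\delta\le k$ of $(G,S)$ is the largest size of a shattered subset of $S$.

**Theorem 1.3.** *For some function $f$, Problem 1.1 is solvable in $f(\delta)k^{O(\delta)}$ times a polynomial in the input size $I$, using at most $\sum_{i\le\delta}\binom ki$ parametric min-cut problems. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $g(\delta)I^{o(\delta)}$ for any computable $g$.*

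**Example 1.4** (*Servers on a boundary*). In the server network application of [6], the sources are servers and every vertex may be a user. Suppose the network is planar and all but $j$ servers lie on the outer face. No bond alternates on four vertices of a face. Hence $\delta\le j+3$, however many servers there are.

Some cases with many sources are already known. Flow and cut values agree when all terminals, that is, both ends of all demands, lie on one face of a planar graph [10]. More generally, they agree when there is no $K_{2,3}$ minor with a terminal in each branch set [9]. Krauthgamer and Rika [7] bounded the number of relevant terminal cuts in planar networks whose terminals lie on few faces. On the negative side, Chuzhoy and Khanna [3] proved hardness on $K_{2,n}$; see also [5]. Twisted ladders are closely related to the strips in Ding's description of graphs without a large $K_{2,t}$ minor [4].

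The closest structural work is that of Aprile et al. [1], motivated by integer programming. They decompose 3-connected graphs without a rooted $K_{2,t}$ so that bonds have polynomially many traces on the roots of each single bag. We use their decomposition. Since demands couple different bags, however, we need a bound for all of $S$ at once, and excluding $K_{2,t}$ does not give one. Our main task is to show that the twisted ladder is the only further obstruction.

## 2. Polynomiality of case with fixed bond dimension

In this section, we list a small family of subsets of $S$ and solve one subproblem for each. Notice that, in a connected graph, two disjoint sets that are connected or empty always extend to the two sides of a bond. We begin with a standard fact.

**Lemma 2.1.** *Some sparsest cut is a bond.*

**Proof.** Let $U$ be optimal, and let $U_1,U_2,\dots$ be the components of $G[U]$. Then $c(U)=\sum c(U_i)$ and $\mathrm{dem}(U)\le\sum\mathrm{dem}(U_i)$, so some $U_i$ is optimal. For the same reason, some component $W$ of $G-U_i$ is optimal. All the other components of $G-U_i$ are adjacent to $U_i$, so $V\setminus W$ is connected. □

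The next lemma is the subroutine of Hong and Choi [6]. We give a direct proof.

**Lemma 2.2.** *Given $Q\subseteq S$, one can in polynomial time find a cut of least sparsity with $U\cap S=Q$, or conclude that no such cut separates any demand.*

**Proof.** Every demand has an end in $S$. So, once $U\cap S$ is fixed, $\mathrm{dem}(U)$ is an affine function of the incidence vector of $U$. For rational $\beta\ge0$, minimizing $c(U)-\beta\,\mathrm{dem}(U)$ is then a min-cut problem: merge $Q$ and $S\setminus Q$ into two new terminals, and represent each linear term by an edge to one of them. The minimum is negative exactly when one of these cuts has sparsity below $\beta$.

Let $\Delta$ be the total demand. Distinct sparsities differ by at least $\Delta^{-2}$, and none exceeds the total capacity. Thus bisection on $\beta$, down to an interval shorter than $\Delta^{-2}$, solves the problem. □

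We use two published results. By the Sauer–Shelah lemma [12,13], a family of subsets of a $k$-set that shatters no $(\delta+1)$-set has at most $\sum_{i\le\delta}\binom ki\le(k+1)^\delta$ members. By Robertson and Seymour [11], one can decide in time $f_0(r)|V|^{O(1)}$ whether two given sets of total size $r$ lie in disjoint connected sets. This decides whether a given subset of an $r$-set is a trace.

**Proposition 2.3.** *The first assertion of Theorem 1.3 holds.*

**Proof.** For $r=1,2,\dots$, compute all traces on all $r$-subsets of $S$, and stop when no $r$-subset is shattered. This determines $\delta$ and all traces on sets of at most $\delta+1$ sources.

Let $S_j$ consist of the first $j$ sources. Let $\mathcal F_j$ be the family of all $Q\subseteq S_j$ such that $Q\cap X$ is a trace on $X$ whenever $X\subseteq S_j$ and $|X|\le\delta+1$. This family shatters no $(\delta+1)$-set, so $|\mathcal F_j|\le\sum_{i\le\delta}\binom ki$. Every member of $\mathcal F_{j+1}$ restricts to a member of $\mathcal F_j$. We therefore obtain $\mathcal F_{j+1}$ by checking two extensions of each member of $\mathcal F_j$ against the computed traces.

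The family $\mathcal F_k$ includes every trace on $S$. By Lemma 2.1, it suffices to apply Lemma 2.2 to its members. □

## 3. Boundedness of dimension with two excluded minors

We now show that excluding $K_{2,t}$ and $L_t$ bounds the bond dimension. We first treat many pieces with small neighborhoods, then 3-connected graphs, and finally all connected graphs. We may assume $t\ge3$. By $N(W)$ we denote the set of vertices outside $W$ with a neighbor in $W$.

**Lemma 3.1.** *Let $p,p',q,q',x$ be vertices of a graph $H$, where $p=p'$ and $q=q'$ are allowed. Suppose that for $i=1,2$ there are disjoint connected sets $C_i\supseteq\{p,p'\}$ and $D_i\supseteq\{q,q'\}$, and that $x\in C_1\cap D_2$. Then $H$ has either*

(a) *three disjoint connected sets containing $\{p,p'\}$, $\{q,q'\}$ and $\{x\}$, respectively, the third adjacent to the other two; or*

(b) *four disjoint connected sets containing $p,q,p',q'$, respectively, each of the first two adjacent to each of the last two.*

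**Proof.** Take a counterexample with fewest vertices. The four given sets lie in one component, so $H$ is connected, and we may assume that each $(C_i,D_i)$ is a bond. For any choice of two such bonds, every edge crosses at least one of them. Otherwise we could contract the edge, obtain (a) or (b) in the smaller graph, and lift it to $H$.

Let $v\notin\{p,p',q,q'\}$. Its side of the second bond also contains $p$ or $q$, so $v$ has a neighbor $v'$ on that side. The edge $vv'$ must cross the first bond. Suppose the side of $v$ in the first bond stays connected when $v$ is deleted. If $v=x$, then $C_1\setminus\{x\}$, $D_1$ and $\{x\}$ satisfy (a). If $v\ne x$, move $v$ to the other side of the first bond. The hypotheses still hold, but $vv'$ now crosses neither bond. Both cases are impossible, so $v$ is a cut vertex of its side of the first bond.

A leaf of a spanning tree is not a cut vertex. Hence $H[C_1]$ is spanned by a path from $p$ to $p'$, with $x$ in its interior. This path has no chord, since a vertex bypassed by a chord is not a cut vertex. Likewise, $H[D_1]$ is a path from $q$ to $q'$, possibly a single vertex.

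Suppose there are edges $uv'$ and $u'v$, where $u$ precedes $u'$ on the first path and $v$ precedes $v'$ on the second. Cutting the paths between these vertices gives (b). If there are no such edges, $H$ can be drawn without crossings in a disc, with $p,x,p',q$ in this order on the boundary. Then a $p$–$p'$ path in $C_2$ meets an $x$–$q$ path in $D_2$, a contradiction. □

**Lemma 3.2.** *For all $t,w$ there are $b,n$ with the following property. Let $G$ be connected and $X\subseteq S$ shattered. Let $W_0,\dots,W_n$ be pairwise disjoint and pairwise nonadjacent vertex sets with $|N(W_j)|\le w$ and $|W_j\cap X|\ge b$. Then $(G,S)$ contains $K_{2,t}$ or $L_t$.*

**Proof.** Put
$$T=4t+1,\quad r=2^w,\quad m=T^r,\quad M=t^2(m+2)^2,\quad b=w+r+1,\quad n=bM+1.$$

*Step 1: independent recolorings.* Choose $X_j\subseteq W_j\cap X$ of size $b$ for $1\le j\le n$, and choose two vertices of $W_0\cap X$. For each subset of $X_1\cup\dots\cup X_n$, fix a bond $(C,D)$ that has this trace and separates the two chosen vertices. We regard $C$ and $D$ as colors.

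For $j\ge1$, both colors occur outside $W_j$. So each component $K$ of $G[C\cap W_j]$ has a nonempty *attachment set* $N(K)\cap C\subseteq N(W_j)$, and similarly for $D$. The *state* of the bond at $j$ consists of the coloring of $N(W_j)$ and the family of all these attachment sets. There are at most $2^{w+r}=2^{b-1}$ states at $j$.

Of our $2^{bn}$ bonds, at least $2^n>2^{bM}$ therefore have the same state at every $j$. Their traces are distinct, so they disagree on at least $M$ of the sets $X_j$, say for $j=1,\dots,M$. For each such $j$ we obtain a source $x_j\in W_j$ and two colorings of $W_j$ with the common state. The *first* gives $x_j$ color $C$, and the *second* gives it color $D$.

Call the vertices outside $W_1\cup\dots\cup W_M$ *ordinary*, and color them by one fixed bond with the common states. All vertices of the sets $N(W_j)$ are ordinary. Form a graph $\Gamma_C$ from the subgraph induced by the ordinary vertices of color $C$ as follows. For each $j\le M$ and each attachment set $Y$ of color $C$ at $j$, add one vertex with neighborhood $Y$, called a *node of $W_j$*. Define $\Gamma_D$ similarly. Both graphs are connected, since they arise from the sides of the fixed bond by contracting components and deleting duplicates.

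Whichever of its two colorings each $W_j$ receives, every node can be represented by a component with the corresponding attachment set. In this way, disjoint connected sets of $\Gamma_C\cup\Gamma_D$ become disjoint connected sets of $G$. Every unused component attaches to an ordinary vertex of its color, so both color classes of $G$ are connected. Let $\gamma_j\in\Gamma_C$ and $\gamma'_j\in\Gamma_D$ be the nodes given by the component of $x_j$ in the first and second coloring, respectively. In that coloring, we always represent the node by this component.

*Step 2: two long paths.* Give every $W_j$ its first coloring. The component $K$ representing $\gamma_j$ has a neighbor of color $D$. Indeed, the second coloring supplies a path from $x_j$ through $W_j$ to an ordinary vertex of color $D$, and the first vertex of this path outside $K$ is such a neighbor.

Take a minimal subtree of $\Gamma_C$ containing all $\gamma_j$. Its leaves are among the $\gamma_j$. If it has at least $t$ leaves, then $t$ of them, the rest of the tree, and the color class $D$ give $K_{2,t}$. Otherwise the tree is covered by fewer than $t$ paths, so some path $P$ contains at least $M/t$ of the $\gamma_j$.

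Apply the symmetric argument to these indices, using the second colorings. Unless we find $K_{2,t}$, a path $P'$ of $\Gamma_D$ contains $\gamma'_j$ for at least $(m+2)^2$ of them. By the Erdős–Szekeres theorem, $m+2$ indices appear in the same order on both paths, after reversing $P'$ if necessary. Drop the first and the last, and renumber so that the others are $1,\dots,m$ in order.

No two nodes are adjacent. Hence $P$ has consecutive subpaths $P_1,\dots,P_m$ with ordinary ends such that $\gamma_j\in P_j$ and $P_j$ ends where $P_{j+1}$ begins. Choose subpaths $P'_j\ni\gamma'_j$ of $P'$ in the same way.

*Step 3: removing interference.* Say that $i$ *touches* $j$ if $P_i\cup P'_i$ contains a node of $W_j$. Since $W_j$ has at most $r$ nodes, at most $r$ indices touch $j$, and $j$ is one of them. We claim that there are consecutive intervals $I_1,\dots,I_T$ of indices, and $j_a\in I_a$, such that no member of $I_{a'}$ touches $j_a$ for $a'\ne a$.

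We prove this by induction on $s$, for any interval $J$ of $T^s$ indices each touched by at most $s$ members of $J$. Split $J$ into $T$ equal intervals. If these do not work, then every index in one of them is touched from another one. In that case $s>1$, and induction applies to this interval with $s-1$. The case $s=r$ is the claim.

*Step 4: assembling the minor.* Let $P^a$ be the union of the $P_i$ with $i\in I_a$, and let its ends be $p_{a-1},p_a$. Define $P'^a$, with ends $q_{a-1},q_a$, in the same way. Fix first colorings and representatives in all pieces other than $W_{j_1},\dots,W_{j_T}$. Let $H_a$ be the subgraph of $G$ induced by $W_{j_a}$, the ordinary vertices of $P^a\cup P'^a$, and the representatives of those nodes of $P^a\cup P'^a$ that are not nodes of $W_{j_a}$. By Step 3, the graphs $H_a$ are disjoint, except that $H_a$ and $H_{a+1}$ share $p_a$ and $q_a$.

Under the two colorings of $W_{j_a}$, the paths $P^a,P'^a$ give sets $C_1,D_1$ and $C_2,D_2$ as in Lemma 3.1, for the vertices $p_{a-1},p_a,q_{a-1},q_a,x_{j_a}$ of $H_a$. Among the $2t$ even values of $a$, at least $t$ have the same outcome.

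If the outcome is (a), use it for $t$ such values, and use $C_1,D_1$ in all other $H_a$. The sets containing the $p_a$ unite into one pole, and those containing the $q_a$ into another. This gives $K_{2,t}$.

If the outcome is (b), use it for $t-1$ such values, and use $C_1,D_1$ elsewhere. After uniting sets that share a vertex, we have $t$ layers of two sets each, with consecutive layers completely adjacent. In each layer, the first set includes $C_1$ for an odd $a$, and so contains a source. This gives $L_t$. □

In a tree-decomposition with a rooted tree and bags $B_u$, the *weak torso* of $u$ is $G[B_u]$ with a clique added on $B_u\cap B_{u'}$ for each child $u'$ of $u$. We need the following part of [1, Theorem 2].

**Theorem 3.3** (Aprile et al.). *For every $t$ there is an $\ell\ge1$ such that, if $G$ is 3-connected and $(G,X)$ does not contain $K_{2,t}$, then $G$ has a tree-decomposition with these properties.*

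(i) *Adjacent bags share at most $\ell$ vertices.*

(ii) *For each $u$, all but at most $\ell$ children $u'$ of $u$ are leaves with $B_{u'}\cap X\subseteq B_u$.*

(iii) *For each $u$, either $|B_u\cap X|\le\ell$, or there is a set $Z\subseteq B_u$ with $|Z|\le\ell$ such that the weak torso minus $Z$ embeds in a surface of Euler genus at most $\ell$, with every face bounded by a cycle and with its vertices in $X$ covered by at most $\ell$ facial cycles.*

**Lemma 3.4.** *If $G$ is 3-connected and $(G,S)$ contains neither $K_{2,t}$ nor $L_t$, then its bond dimension is bounded by a function of $t$.*

**Proof.** Let $X\subseteq S$ be shattered, and apply Theorem 3.3 to $(G,X)$. We first bound $|B_u\cap X|$. The idea of limiting alternations on a face through a $K_{3,s}$ minor is taken from [1].

Suppose the second case of (iii) holds, and let $H$ be the embedded graph. Let $Z'$ consist of $Z$ and the vertices that $B_u$ shares with its parent bag, if any. Then $|Z'|\le2\ell$. If a path of $G-Z'$ has its ends in $B_u$ and a nonempty interior outside $B_u$, its ends lie in a common child bag and are adjacent in $H$. Thus a connected set of $G-Z'$ that meets $B_u$ meets it in a connected set of $H$.

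Let $x_1,y_1,\dots,x_h,y_h\in X\setminus Z'$ be distinct vertices in this order on a facial cycle. Take a bond with all $x_i\in C$ and all $y_i\in D$. We count the components of $G[C\setminus Z']$ that meet $X$. If there are several, each has a neighbor in $C\cap Z'$. For each $z\in C\cap Z'$, fewer than $t$ of them are adjacent to both $z$ and $D$, as $K_{2,t}$ is excluded. A component not adjacent to $D$ has at least two neighbors in $Z'$, since $G$ has no cut vertex. Any two vertices of $Z'$ are both adjacent to fewer than $t$ of the components. The count is therefore at most $g=4\ell^2t$, and the same holds for $D$.

Consequently, some component $K$ of $G[C\setminus Z']$ and some component $K'$ of $G[D\setminus Z']$ contain $x_i$ and $y_i$, respectively, for $s\ge h/g^2$ indices $i$. Inside the face, draw a new vertex adjacent to $x_i,y_i$ for each such $i$, and one further vertex adjacent to all the new ones. Together with $K\cap B_u$ and $K'\cap B_u$, they form a $K_{3,s}$ minor in the surface. Euler's formula gives $3s\le2(s+3)-4+2\ell$. Hence $h\le(2\ell+2)g^2$. It follows that every bag contains at most $\beta$ vertices of $X$, where $\beta$ depends only on $t$.

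Now let $V_u$ be the union of the bags in the subtree of $u$, and put $\mu(u)=|X\cap V_u|$. By (ii), every non-leaf $u$ has a child $u'$ with
$$\mu(u)\le\beta+\ell\mu(u').\tag{1}$$
Follow such children from the root $u_0$ to a leaf. Take $b,n$ from Lemma 3.2 with $w=2\ell$. Given $u_j$, let $u_{j+1}$ be the first later vertex of this path with $\mu(u_{j+1})\le\mu(u_j)-b-\ell$. It exists if $\mu(u_j)\ge b+\ell+\beta$, and then (1), applied to its parent, gives
$$\mu(u_{j+1})\ge(\mu(u_j)-b-\ell-\beta)/\ell .$$
So, if $|X|$ exceeds a suitable function of $t$, we can define $u_0,\dots,u_{n+1}$.

Let $A_j$ be the intersection of $B_{u_j}$ with its parent bag, with $A_0=\emptyset$. Put $W_j=V_{u_j}\setminus(A_j\cup V_{u_{j+1}})$ for $0\le j\le n$. Then $|W_j\cap X|\ge b$ and $N(W_j)\subseteq A_j\cup A_{j+1}$. No bag meets two of the $W_j$, so they are disjoint and nonadjacent. Lemma 3.2 gives a contradiction. □

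To remove the connectivity assumption, we need to know which separations of order two a bond can cross.

**Lemma 3.5.** *Suppose $G$ is connected and $(G,X)$ does not contain $K_{2,t}$. For every bond $(C,D)$ whose sides both meet $X$, there is a set $A\subseteq X$ of size at most $2t$, meeting both sides, such that*

(∗) *no connected set $W$ that meets $X$ and avoids $A$ has $N(W)=\{u,v\}$ with $u\in C$ and $v\in D$.*

**Proof.** Take a depth-first search tree of $G[C]$ from a vertex $a\in C\cap X$. Call the set of descendants of a vertex $y\ne a$, including $y$, *active* if it meets $X$ and is adjacent to $D$. The minimal active sets are disjoint, and the rest of the tree is connected and adjacent to each of them. So there are fewer than $t$ of them. Put $a$ into $A$, together with one vertex of $X$ from each minimal active set. Do the same for $D$.

Suppose $W$ violates (∗). By symmetry, we may assume that a component $K$ of $G[W\cap C]$ meets $X$. It is a component of $G[C]-u$ avoiding $a$. As the tree is a depth-first search tree, $K$ is the set of descendants of a child of $u$. Moreover, $K$ is adjacent to $D$: either it has a neighbor in $W\cap D$, or $K=W$ and it is adjacent to $v$. Thus $K$ is active and meets $A$, a contradiction. □

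**Proposition 3.6.** *If $G$ is connected and $(G,S)$ contains neither $K_{2,t}$ nor $L_t$, then its bond dimension is bounded by a function of $t$.*

**Proof.** Let $X\subseteq S$ be shattered. For each nonempty $A\subseteq X$ with $|A|\le2t$, fix one run of the following procedure. While some connected set $W$ avoids $A$ and has $|N(W)|\le2$, contract $W$ into one of its neighbors, which keeps its name. Let $G_A$ be the final graph and $X_A$ the image of $X$. Obtain $G_A^+$ from $G_A$ by adding a clique on $A$.

If $G_A^+$ has at least four vertices, it is 3-connected. Indeed, a separator of size at most two would leave a component avoiding $A$, and the procedure would not have stopped.

Put $t'=4t^3+2t$. Suppose $(G_A^+,X_A)$ contains $K_{2,t'}$. At least $4t^3$ source branch sets avoid $A$, and each pole splits into at most $2t$ connected sets of $G_A$. So $t$ of these branch sets are adjacent to the same two parts, and $(G,S)$ contains $K_{2,t}$. Similarly, a copy of $L_{t'}$ has $t$ consecutive layers whose branch sets avoid $A$, and these give $L_t$ in $(G,S)$. Both are excluded. By Lemma 3.4, the bond dimension of $(G_A^+,X_A)$ is at most some $\delta'\ge3$ depending only on $t$. Every bond of $G_A$ is a bond of $G_A^+$, so $G_A$ has at most $(|X|+1)^{\delta'}$ traces on $X_A$.

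Now let $(C,D)$ and $A$ be as in Lemma 3.5. We claim that, after each contraction, the restriction of $(C,D)$ to the remaining vertices is a bond, each vertex of $X$ is on the same side as its image, and (∗) holds for the image of $X$.

Consider the contraction of $W$. If $N(W)$ lies on one side, say $C$, then so does $W$, because $D$ is connected and has a vertex in $A$. The contraction then takes place within $C$. Otherwise $N(W)$ has one vertex on each side. Then $W$ contains no image of a vertex of $X$, by (∗), and both sides stay connected when $W$ is deleted. This proves the first two assertions.

For the third, suppose $W'$ violates (∗) after the contraction. If $W'$ avoids $N(W)$, it violated (∗) before. If $W'$ meets $N(W)$, notice that $N(W)$ is a clique after the contraction. Hence, before it, $W'\cup W$ was a connected set with the same two neighbors, and violated (∗). The claim follows.

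Every trace on $X$ other than $\emptyset$ and $X$ is therefore determined by a set $A$ and a trace of $G_A$ on $X_A$. Hence
$$2^{|X|}-2\le(|X|+1)^{2t+\delta'},$$
which bounds $|X|$ in terms of $t$. □

Propositions 2.3 and 3.6 prove the polynomial case of Theorem 1.2. The algorithm itself never computes a decomposition.

## 4. Hardness of remaining cases

If the condition of Theorem 1.2 fails, then $\mathcal K$ includes one of the two families for infinitely many $t$, and hence for all $t$. The next proposition thus completes the proof. Its first half is a version of the reduction in [3,5].

**Proposition 4.1.** *Problem 1.1 is NP-hard on every class that is closed under rooted minors and includes all $K_{2,t}$ or all $L_t$.*

**Proof.** We reduce from the maximum cut problem on a simple graph $F$ with $n\ge2$ vertices. All capacities are 1. We identify the vertices of $F$ with $n$ sources and put a unit demand on each edge of $F$. Let $e(U)<n^2$ be the number of these demands separated by $U$.

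In the first case, contract one source of $K_{2,n+1}$ into a pole and delete the edge between the poles. This gives $K_{2,n}$ with one pole as an additional source. Put demand $n^2$ between the poles. A cut separating the poles has sparsity $n/(n^2+e(U))\le1/n$, and may split $V(F)$ arbitrarily. Any other cut has a side $U\subseteq V(F)$, so its sparsity is at least $2|U|/(n|U|)=2/n$. A sparsest cut therefore maximizes $e(U)$.

In the second case, use $L_n$. For each $i<n$, add demand $n^2$ to both $\{a_i,b_i\}$ and $\{a_{i+1},b_{i+1}\}$. Let $\sigma_i\in\{0,1\}$ indicate whether $U$ splits layer $i$, and put $g=\sum_{i<n}(\sigma_i+\sigma_{i+1})$. Then $\mathrm{dem}(U)=n^2g+e(U)$. Of the edges between layers $i$ and $i+1$, two are cut if $\sigma_i+\sigma_{i+1}\ge1$, and zero or four otherwise. So a nonempty cut that does not split every layer has $c(U)\ge g+1$, and its sparsity exceeds $1/n^2$. A cut that splits every layer has sparsity
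$$\frac{2(n-1)}{2(n-1)n^2+e(U)}\le\frac1{n^2},$$
and may split $V(F)$ arbitrarily. Again a sparsest cut maximizes $e(U)$. □

**Proposition 4.2.** *The second assertion of Theorem 1.3 holds.*

**Proof.** Under ETH, the existence of an $h$-clique in a graph $F$ on $\{0,\dots,n\}$ cannot be decided in time $g(h)n^{o(h)}$ [2]. Join two poles $p,q$ by internally disjoint paths $\Pi_i,\Pi'_i$, $1\le i\le h$, each with $n$ inner vertices. Let all vertices be sources. No bond alternates on four inner vertices of one path, so $\delta\le6h+2$.

A bond with $p\in U$ and $q\notin U$ cuts each path once. It is described by arbitrary numbers $x_i,x'_i\in\{0,\dots,n\}$ of inner vertices of $\Pi_i,\Pi'_i$ in $U$. With brackets denoting indicators, put $J_{i,a}=[x_i\ge a]+[x'_i\ge n-a]-1$ and
$$\Psi=h^2(n+1)^2\sum_i(x_i+x'_i-n)^2+\sum_{i<j}\ \sum_{(a,b)}J_{i,a}J_{j,b},$$
where $(a,b)$ runs over the pairs of equal or nonadjacent vertices of $F$. If $x_i+x'_i\ne n$ for some $i$, then $\Psi>0$, since $|J_{i,a}|\le1$. Otherwise $J_{i,a}=[x_i=a]$. Hence $\min\Psi\le0$ exactly when $F$ has an $h$-clique.

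Expand $\Psi$ as an integral quadratic polynomial in the indicators $y_v=[v\in U]$ of the inner vertices. Products of distinct variables have nonnegative coefficients. Using $y_v^2=y_v$ and $2y_uy_v=y_u+y_v-|y_u-y_v|$, write $2\Psi$ as an affine function minus $\mathrm{dem}_0(U)$, for nonnegative integral demands $\mathrm{dem}_0$ between inner vertices. The affine function is a sum of one term per path, depending only on the edge $e$ cut on that path. Call this term $\lambda_e$.

Give $e$ capacity $\Lambda+\lambda_e$, and add demand $2h\Lambda$ between $p$ and $q$. Here $\Lambda$ is a polynomially bounded positive integer that makes every capacity exceed the total of $\mathrm{dem}_0$. Bonds with $p\in U$ and $q\notin U$ satisfy $c(U)-\mathrm{dem}(U)=2\Psi$. Nonempty cuts that do not separate the poles satisfy $c(U)>\mathrm{dem}(U)$. By Lemma 2.1, the least sparsity is at most 1 exactly when $F$ has an $h$-clique. □

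**Remark 4.3.** The sources of $K_{2,t}$ and of $L_t$ are shattered for $t\ge2$, so a connected graph containing either one has bond dimension at least $t$. Proposition 3.6 gives a converse, but its bound is very large and depends on the constant $\ell$ of Theorem 3.3. We leave open whether the bond dimension is bounded by a polynomial in $t$ when both are excluded. Such a bound would carry over directly to the exponent of the algorithm.
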